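\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Information divergences for dynamic treatment regimes:\\ a characterization and a cube-root barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines all the divergences between Q-functions of a multi-stage treatment problem that arise as the excess risk of a loss on one observed trajectory.
The result covers linear, log-linear and semiparametric models with separate parameters for the stages, and the loss need not be convex or continuous.
It shows that the $\gamma$-power divergence extends to several stages if and only if $\gamma>0$ or $\gamma<-1$, and the extension needs no nuisance function.
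The main theorem is a limit on all minimum divergence estimators.
In a smooth family of two-stage trials with one continuous covariate, no such estimator converges faster than $n^{-1/3}$, except on a null set of parameter values.
The extended $\gamma$-power divergence attains this rate, with regret $n^{-2/3}$.
Backward estimation attains $n^{-1/2}$, with regret $n^{-1}$.
Thus, from two stages on, minimizing a single divergence can be inefficient in rate for every choice of the divergence.
\end{abstract}

\section{Introduction}\label{sec1}

Information divergence links geometry to statistical estimation.
When a divergence is the excess expectation of a loss, an estimator is obtained by minimizing a sample average.
For a mean, the divergences of this kind are the Bregman divergences, cf.\ Savage \cite{savage} and Abernethy \& Frongillo \cite{af}, and Dimitriadis et al.\ \cite{dfz2} for regression models.
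Eguchi \cite{eguchi} brought this approach to dynamic treatment regimes (DTR).
He called two Q-functions policy-equivalent if their ratio does not depend on the treatment, and showed that the $\gamma$-power divergence vanishes exactly on such pairs.
At a single stage this gives a consistent estimator of the optimal policy in a multiplicative model with an arbitrary nuisance function.
He asked which index $\gamma$ is efficient.

For several stages, the procedure in \cite{eguchi} works backward and substitutes an estimate of the next Q-function, which contains the nuisance function again.
Q-learning and G-estimation are also recursive, cf.\ Murphy \cite{murphy} and Robins \cite{robins}.
This leaves two questions: which divergences exist for a whole regime, and how good can their minimizers be?
The lack of a single consistent loss is a recognized difficulty in reinforcement learning, cf.\ Jiang \& Xie \cite[Section 3.2]{jx}.
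The squared Bellman residual is biased, cf.\ Baird \cite{baird}, and the usual repairs use an inner optimization \cite{asm} or pairs of observations \cite{fll}.
The simultaneous surrogate losses of Zhao et al.\ \cite{zhao} and Laha et al.\ \cite{laha} aim at the optimal treatments, and do not estimate the Q-function.

We answer both questions.
Theorem \ref{thm1} represents every loss whose expectation is minimized at the true parameter of a model for the optimal Q-functions.
It forces the weight on a later outcome to jump when the recommended treatment changes.
As the main result, Theorem \ref{thm3} shows that no other part of the loss can compensate for this jump: in an elementary two-stage trial, every minimum divergence estimator is held to the rate $n^{-1/3}$.
The bound is attained, and the same data admit an estimator with rate $n^{-1/2}$.

The closest earlier result is the efficiency gap of Dimitriadis et al.\ \cite{dfz1}.
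They show, for multiple quantiles and for the pair of a quantile and the expected shortfall, that the best M-estimator can have a larger asymptotic variance than the best Z-estimator.
Both have rate $n^{-1/2}$ there, whereas the present gap is in the rate.
Cube-root rates are familiar for particular discontinuous criteria, cf.\ Kim \& Pollard \cite{kp}, and Wang et al.\ \cite{wang} for treatment rules.
The new point is that the rate is forced on all consistent losses.
Our construction of such losses combines the weighted returns of \cite{zhao} with the device for eliciting a minimizer together with a minimum, due to Fissler \& Ziegel \cite{fz} and Frongillo \& Kash \cite{fk}.

Section \ref{sec2} sets up the models and defines proper losses.
Section \ref{sec3} characterizes them, and Section \ref{sec4} treats the $\gamma$-power divergence.
Section \ref{sec5} proves the lower bound and the matching upper bound.
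Section \ref{sec6} makes the comparison with backward learning, and Section \ref{sec7} discusses the scope of the results.

\section{Framework}\label{sec2}

A trajectory is a sequence $Z=(X_1,A_1,Y_1,\ldots,X_\tau,A_\tau,Y_\tau)$ of covariates $X_t\in{\cal X}_t$, treatments $A_t\in{\cal A}=\{0,\ldots,m-1\}$, $m\ge2$, and outcomes $Y_t\ge0$.
Its length $\tau\in\{1,\ldots,T\}$ may be random, as when a course of treatment ends by death or cure.
The history is $H_t=(X_1,A_1,Y_1,\ldots,X_t)$, and $(h_t,a,y)$ denotes a trajectory that stops at stage $t$.
Under all the laws considered, $A_t$ given $H_t=h$ has a fixed known distribution $p_t(a|h)>0$.
The optimal Q-functions are defined by
\[
Q_t(h,a)=\E[Y_t+V_{t+1}\,|\,H_t=h,A_t=a],
\]
where $V_t=\max_aQ_t(H_t,a)$ for $t\le\tau$ and $V_{\tau+1}=0$.
We regard $Q_t(h)=Q_t(h,\cdot)$ as a vector in $\mathbb R^m$.
We write $e_a$ for the unit vectors, $\|\cdot\|$ for the maximum norm, and $\mathbb I$ for an indicator.
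Let $\mathbb V({\cal D})=\E_{\cal D}[\sum_tY_t]$ be the value of a policy ${\cal D}=({\cal D}_1,\ldots,{\cal D}_T)$.
A telescoping sum gives its regret as
\begin{equation}\label{regret}
\Reg({\cal D}):=\mathbb V({\cal D}^{\rm opt})-\mathbb V({\cal D})
=\E_{\cal D}\sum_{t\le\tau}\{V_t-Q_t(H_t,{\cal D}_t(H_t))\},
\end{equation}
cf.\ \cite{murphy}.

A \emph{model} is a family of vectors $q_t(h,\theta_t)\in(0,\infty)^m$ indexed by $\theta\in\Theta=\Theta_1\times\cdots\times\Theta_T$.
Each $\Theta_t$ is a convex subset of a vector space of any dimension, and $q_t(h,\cdot)$ is twice continuously differentiable on every closed segment.
Let ${\cal P}_\theta$ be the set of laws under which $Q_t(H_t)=q_t(H_t,\theta_t)$ almost surely for all $t\le\tau$.
The policy of $\theta$ chooses the smallest maximizer of $q_t(h,\theta_t)$.
We put
\[
K_t(h)=\{q_t(h,\theta_t):\theta_t\in\Theta_t\},
\]
and call the model \emph{full} if $K_t(h)=(0,\infty)^m$ for all $t$ and $h$.
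Linear and log-linear models with an intercept for each treatment are full.
Another model is the semiparametric one of \cite{eguchi},
\[
{\cal M}:\qquad q_t(h,\theta_t)(a)=\exp\{f_t(h)+g_t(h,a,\psi_t)\},\qquad \theta_t=(f_t,\psi_t),
\]
in which the nuisance functions $f_t$ are arbitrary.
Two parameters $\theta,\theta^*$ are \emph{policy-equivalent} if $q_t(h,\theta_t)$ and $q_t(h,\theta_t^*)$ are proportional for all $t$ and $h$.

\begin{definition}
A loss is a real function $\ell(\theta,z)$ that, for each $z$, is bounded on every closed segment of $\Theta$.
It is proper if
\begin{equation}\label{proper}
D_P(\theta):=\E_P[\ell(\theta,Z)-\ell(\theta^*,Z)]\ge0
\end{equation}
for all $\theta,\theta^*$ and all finitely supported $P\in{\cal P}_{\theta^*}$.
We then call $D_P$ its divergence.
A proper loss is distinguishing if, whenever $\theta$ and $\theta^*$ are not policy-equivalent, $D_P(\theta)>0$ for at least one such $P$.
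\end{definition}

Properness is Fisher consistency under the model.
The loss may depend on $\theta$ in any way, and not only through the values of $q_t$ along $z$.

We record a fact about mixtures.
If $\mu(h)$ is the probability of reaching $h$ under a finitely supported law, then
\[
p_t(a|h)\,\mu(h)Q_t(h,a)=\E[Y_t\,\mathbb I(H_t=h,A_t=a)]+\sum_{h'}\max_{a'}\mu(h')Q_{t+1}(h',a'),
\]
where $h'$ runs over the successors of $(h,a)$.
By backward induction, $\mu Q_t$ is linear under mixing of laws whose Q-functions are nonnegative multiples of the same vectors.
This shows that early stopping is only a convenience for nuisance-free losses in $\cal M$.

\begin{proposition}\label{prop1}
In the model $\cal M$, let $\ell(\psi,z)$ be a loss defined only for trajectories of length $T$.
Assume \eqref{proper} only for laws with $\tau=T$.
After one point $x_t^\circ$ is removed from each ${\cal X}_t$, $t\ge2$, the loss extends to a proper loss.
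\end{proposition}
\begin{proof}
Complete a shorter trajectory by $X_t=x_t^\circ$, $A_t\sim p_t$ and $Y_t=0$ for $t>\tau$, and define its loss as the mean loss of the completion.
Let $P\in{\cal P}_{\theta^*}$ have finite support.
The Q-functions of its completion $\bar P$ are nonnegative multiples of $\exp g_t(h,\cdot,\psi_t^*)$.

Enlarge the support of $\bar P$ to a finite set of trajectories of length $T$ in which every history is followed by every treatment, and each such pair by both outcomes $0$ and $1$.
Prescribe $Q_t'=\epsilon_t\exp g_t(\cdot,\cdot,\psi_t^*)$, choosing $\epsilon_1,\ldots,\epsilon_T>0$ successively small enough.
Then $Q_t'(h,a)$ lies strictly between the least and the greatest value of $y+V'_{t+1}$ following $(h,a)$.
Hence some law $P'$ with exactly this support has these Q-functions.
For $0<\epsilon<1$, the law $(1-\epsilon)\bar P+\epsilon P'$ belongs to $\cal M$ with parameter $\psi^*$.
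Apply \eqref{proper} to it and let $\epsilon\to0$.
\end{proof}

\section{General form of the divergence}\label{sec3}

For given $\theta$ and $z$, we abbreviate $q_t=q_t(h_t,\theta_t)$ and $v_t=\max_aq_t(a)$ for $t\le\tau$, and put $v_{\tau+1}=0$.
For vectors $\lambda_t=\lambda_t(\theta,h_t)\in\mathbb R^m$, we define
\[
s_1=0,\qquad s_{t+1}=\frac{\lambda_t(a_t)}{p_t(a_t|h_t)} .
\]

\begin{theorem}\label{thm1}
A loss is proper if and only if
\begin{equation}\label{rep}
\ell(\theta,z)=\kappa(z)-\sum_{t=1}^{\tau}\Big[\Phi_t(h_t,q_t)+s_{t+1}\{y_t+v_{t+1}-q_t(a_t)\}+c_t(a_t)\Big]
\end{equation}
for some functions $\kappa,\Phi_t$ and vectors $\lambda_t(\theta,h_t)$, $c_t(\theta,h_t)$ such that $\sum_ap_t(a|h_t)c_t(a)=0$ and
\begin{equation}\label{sub}
B_t(q):=\Phi_t(h_t,q)-\Phi_t(h_t,q_t)+s_t(\max q-v_t)-\langle\lambda_t,q-q_t\rangle\ge0
\end{equation}
for all $\theta$, $t$, $h_t$ and $q\in K_t(h_t)$.
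One may take $\kappa=\ell(\theta^0,\cdot)$ for any fixed $\theta^0$.
The divergence is
\begin{equation}\label{div}
D_P(\theta)=\E_P\sum_{t\le\tau}B_t(Q_t(H_t)).
\end{equation}
\end{theorem}

Condition \eqref{sub} says that $\lambda_t$ is a subgradient of $\Phi_t+s_t\max$ at $q_t$.
The coefficient $s_t$ is inherited from the preceding stage, while $\Phi_t$ cannot depend on the earlier parameters.
The proof uses a subdivision argument of the kind familiar from envelope theorems, cf.\ Milgrom \& Segal \cite{ms}.

\begin{lemma}\label{lem1}
Let $\ell$ be proper and let $\theta(u)$, $0\le u\le1$, be a segment in $\Theta$.
Let $P_u$ be laws on a fixed finite set, each of whose masses is a difference of two Lipschitz convex functions of $u$.
Suppose that $P_u$ and $P_u\pm c\nu$ belong to ${\cal P}_{\theta(u)}$ for all $u$, with a fixed signed measure $\nu$ and a constant $c>0$.
Then $\int\ell(\theta(0),z)\,d\nu=\int\ell(\theta(1),z)\,d\nu$.
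\end{lemma}
\begin{proof}
Put $S^j=-\ell(\theta(j/N),\cdot)$ and $P^j=P_{j/N}$.
Properness gives
\[
\langle S^{j+1}-S^j,P^{j+1}\pm c\nu\rangle\ge0\ge\langle S^{j+1}-S^j,P^j\rangle .
\]
Therefore
\[
c\,|\langle S^N-S^0,\nu\rangle|\le\sum_{j=0}^{N-1}\langle S^{j+1}-S^j,P^{j+1}-P^j\rangle .
\]
The vectors $S^j$ are bounded uniformly in $j$ and $N$.
For a Lipschitz convex function on this grid, the first differences are $O(1/N)$, and so is the sum of the absolute second differences.
Summation by parts shows that the right side is $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Assume \eqref{rep}, and let $P\in{\cal P}_{\theta^*}$ have finite support.
The terms $c_t(A_t)$ have mean zero, and
\[
\E[s_{t+1}\{Y_t+V_{t+1}-q_t(A_t)\}\,|\,H_t]=\langle\lambda_t,Q_t(H_t)-q_t\rangle .
\]
We move the remainder $s_{t+1}(v_{t+1}-V_{t+1})$ to stage $t+1$ and obtain
\[
\E[\kappa(Z)-\ell(\theta,Z)]=\E\sum_{t\le\tau}\{\Phi_t(H_t,Q_t(H_t))-B_t(Q_t(H_t))\}.
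\]
All the $B_t$ terms vanish at $\theta=\theta^*$.
Thus \eqref{rep} implies \eqref{div}, and \eqref{sub} then gives properness.

Conversely, let $\ell$ be proper and put $S(\theta,z)=\ell(\theta^0,z)-\ell(\theta,z)$.

\emph{Step 1: test laws.}
Fix a segment $\theta(u)$ and a history $h_t$ with initial parts $h_1,\ldots,h_t$.
Write $q_j^u=q_j(h_j,\theta_j(u))$, and let $M$ exceed all components of these vectors for all $u$.
Define $P_u$ as follows.
Start at $h_1$.
From $(h_j,a_j)$, $j<t$, move to $h_{j+1}$ with probability $\epsilon$.
At one chosen pair $(h_j,a)$, $j\le t$, we may also stop with a chosen outcome with probability $\epsilon$.
At every pair $(h_j,a)$, $j\le t$, put the remaining probability on stopping with outcome $0$ or $M$, divided so that $Q_j(h_j,a)=q_j^u(a)$.

The conditional probability assigned to $M$ is $\{q_j^u(a)-O(\epsilon)\}/M$.
Hence, for small $\epsilon$, all the masses are bounded away from zero, and $P_u\in{\cal P}_{\theta(u)}$.
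Each mass is affine in the quantities $q_j^u(a)$ and $\max q_j^u$.
These are Lipschitz in $u$ and become convex after adding a large multiple of $u^2$.
So $P_u$ has the regularity required in Lemma \ref{lem1}.

\emph{Step 2: the last outcome.}
Take the segment from $\theta^0$ to $\theta$, and choose the extra outcome $y\in(0,M)$ at $(h_t,a)$.
Adding a small multiple of
\[
\nu=\delta_{(h_t,a,y)}-(1-y/M)\,\delta_{(h_t,a,0)}-(y/M)\,\delta_{(h_t,a,M)}
\]
changes neither the treatment probabilities nor the Q-functions.
Since $S(\theta^0,\cdot)=0$, Lemma \ref{lem1} gives $\int S(\theta,z)\,d\nu=0$.
As $M$ can be arbitrarily large, $S(\theta,(h_t,a,y))$ is affine in $y\ge0$.
We define vectors $r_t(\theta,h_t)$ and $\lambda_t(\theta,h_t)$ by
\begin{equation}\label{affine}
S(\theta,(h_t,a,y))=r_t(a)+\frac{\lambda_t(a)}{p_t(a|h_t)}\{y-q_t(a)\}.
\end{equation}

\emph{Step 3: successive stages.}
Put $\bar r_t=\sum_ap_t(a|h_t)r_t(a)$.
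We claim that
\begin{equation}\label{phi}
\bar r_t-S(\theta,(h_{t-1},a_{t-1},y_{t-1}+v_t))
\end{equation}
depends on $\theta$ only through $q_t$, where the second term is omitted for $t=1$.
Let $\theta$ and $\theta'$ both give $q_t=q$ at $h_t$.
By properness, they have the same expected loss under any finitely supported law in ${\cal P}_\theta\cap{\cal P}_{\theta'}$.
For $t=1$ the test law is such a law, and the expectation of $S$ is $\bar r_1$, which proves the claim.

For $t\ge2$, put $\theta''=(\theta_1',\ldots,\theta_{t-1}',\theta_t,\ldots,\theta_T)$.
Use the test laws for the segment from $\theta$ to $\theta''$, with the extra outcome $y_{t-1}+\max q$ at $(h_{t-1},a_{t-1})$.
The measure
\[
\nu=P_u(\,\cdot\,|H_t=h_t)-\delta_{(h_{t-1},a_{t-1},y_{t-1}+\max q)}
\]
does not depend on $u$.
It transfers mass between two branches with the same value of $Y_{t-1}+V_t$, so $P_u\pm c\nu\in{\cal P}_{\theta(u)}$ for small $c$.
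By \eqref{affine}, the integral of $S$ with respect to $\nu$ is \eqref{phi}.
Lemma \ref{lem1} shows that it agrees at $\theta$ and $\theta''$.
It also agrees at $\theta''$ and $\theta'$, because $P_1$ and $P_1+c\nu$ lie in ${\cal P}_{\theta''}\cap{\cal P}_{\theta'}$.
This proves the claim.

Denote \eqref{phi} by $\Phi_t(h_t,q_t)$, and put $c_t(a)=r_t(a)-\bar r_t$.
Then \eqref{affine} yields
\[
r_t(a_t)=c_t(a_t)+\Phi_t(h_t,q_t)+r_{t-1}(a_{t-1})+s_t\{y_{t-1}+v_t-q_{t-1}(a_{t-1})\},
\]
without the last two terms when $t=1$.
This recursion and \eqref{affine} at $t=\tau$ give \eqref{rep}.

\emph{Step 4: the inequality.}
Given $\theta$, $h_t$ and $q\in K_t(h_t)$, change only the $t$-th component of $\theta$ to obtain $\theta^*$ with $q_t(h_t,\theta_t^*)=q$.
Let $P\in{\cal P}_{\theta^*}$ be a test law for $h_t$.
The terms with $j<t$ in \eqref{div} vanish, so $0\le D_P(\theta)=P(H_t=h_t)B_t(q)$.
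\end{proof}

The computation of \eqref{div} is valid for any law in the model under which its terms are integrable.
We can now decide which single-stage divergences extend to several stages.
Let $\Phi$ be convex and differentiable on $(0,\infty)^m$, with Bregman divergence
\[
d_\Phi(Q,q)=\Phi(Q)-\Phi(q)-\langle\nabla\Phi(q),Q-q\rangle .
\]
We say that $d_\Phi$ \emph{extends} if some proper loss has $D_P(\theta)=\E\,d_\Phi(Q_1(H_1),q_1)$ for the finitely supported laws in the model with $\tau=1$.

\begin{corollary}\label{cor1}
Let ${\cal D}_t$ be the treatment chosen by $\theta$ at $h_t$.
If $\nabla\Phi\ge0$, then $\Phi_t=\Phi$ and $\lambda_t=\nabla\Phi(q_t)+s_te_{{\cal D}_t}$ give a proper loss with
\begin{equation}\label{breg}
D_P(\theta)=\E\sum_{t\le\tau}\Big[d_\Phi(Q_t(H_t),q_t)+s_t\{V_t-Q_t(H_t,{\cal D}_t)\}\Big].
\end{equation}
In a full model with $T\ge2$, $d_\Phi$ extends if and only if all the partial derivatives of $\Phi$ are bounded below.
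\end{corollary}
\begin{proof}
If $\nabla\Phi\ge0$, then $s_t\ge0$ by induction, and
$B_t(q)=d_\Phi(q,q_t)+s_t\{\max q-q({\cal D}_t)\}\ge0$.
Adding a linear function to $\Phi$ does not change $d_\Phi$, so a lower bound on the derivatives suffices for an extension.

Suppose that $d_\Phi$ extends, and fix $h_2$.
Then $B_1(q)=d_\Phi(q,q_1)$ for all $q$.
Hence $\Phi_1(h_1,\cdot)-\Phi$ is affine, and $\lambda_1-\nabla\Phi(q_1)$ is a constant vector.
Take $q',q''$ with no common maximizer, and choose $\theta_2$ with $q_2=(q'+q'')/2$.
Adding \eqref{sub} at $q'$ and $q''$ gives
\[
\Phi_2(h_2,q')+\Phi_2(h_2,q'')-2\Phi_2(h_2,q_2)+s_2(\max q'+\max q''-2v_2)\ge0 .
\]
The coefficient of $s_2$ is positive, so $\lambda_1(a_1)$ is bounded below as $q_1$ varies.
The treatment $a_1$ was arbitrary.
\end{proof}

For example, the $\beta$-power divergence has derivatives $q(a)^\beta/\beta$, or $\log q(a)$ when $\beta=0$.
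It therefore extends exactly when $\beta>0$.

\section{$\gamma$-Power divergence}\label{sec4}

For $\gamma\ne0,-1$, put
\[
N(q)=\Big\{\sum_aq(a)^{1+\gamma}\Big\}^{\frac1{1+\gamma}},\qquad
\pi_q(a)=\Big\{\frac{q(a)}{N(q)}\Big\}^{1+\gamma}.
\]
The $\gamma$-power divergence of \cite{eguchi} is the expectation of the Bregman divergence $d_\gamma$ of $N/\gamma$.
The partial derivatives of this generator are $\pi_q(a)^{\gamma/(1+\gamma)}/\gamma$.
The limiting cases $\gamma=0$ and $\gamma=-1$ have the generators $\sum_aq(a)\log\{q(a)/\sum_{a'}q(a')\}$ and $-\prod_aq(a)^{1/m}$.

Let $k$ be the cumulant generating function of $\log\{q(a)/Q(a)\}$ under $a\sim\pi_Q$.
Direct substitution gives
\begin{equation}\label{cgf}
d_\gamma(Q,q)=\frac{N(Q)}{\gamma}\Big[1-e^{k(\gamma)-\frac{\gamma}{1+\gamma}k(1+\gamma)}\Big]
=\frac{N(Q)}{\gamma}\Big[1-e^{-\gamma k''(r)/2}\Big]
\end{equation}
for some $|r|\le1+|\gamma|$.
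The second equality is the mean value theorem for the divided difference of $k$ at $0,\gamma,1+\gamma$.
This recovers the result of \cite{eguchi} that $d_\gamma\ge0$, with equality exactly for proportional vectors.

For $\gamma>0$ or $\gamma<-1$, define
\[
\omega_t(a)=\frac1\gamma\Big\{\pi_{q_t}(a)^{\frac{\gamma}{1+\gamma}}-\mathbb I(\gamma<0)\Big\}\in\Big(0,\frac1{|\gamma|}\Big).
\]
We introduce the multi-stage $\gamma$-power loss
\begin{equation}\label{gloss}
\ell_\gamma=\sum_{t\le\tau}\ell^{(t)},\qquad
\ell^{(t)}=-\frac{\omega_t(a_t)}{p_t(a_t|h_t)}\,\tilde y_t,
\end{equation}
where $\tilde y_\tau=y_\tau$ and, for $t<\tau$,
\[
\tilde y_t=y_t+\frac{\mathbb I(a_{t+1}={\cal D}_{t+1})}{p_{t+1}(a_{t+1}|h_{t+1})}\,\tilde y_{t+1}.
\]
In the model $\cal M$, both $\omega_t$ and ${\cal D}_t$ are determined by $\psi_t$, so the loss is free of $f_1,\ldots,f_T$.

\begin{theorem}\label{thm2}
If $\gamma>0$ or $\gamma<-1$, then $\ell_\gamma$ is proper and distinguishing.
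Its divergence is \eqref{breg} with $d_\Phi=d_\gamma$.
It vanishes if and only if $q_t$ is almost surely proportional to $Q_t(H_t)$ at every stage.
If $-1\le\gamma\le0$, then $d_\gamma$ does not extend in any full model with $T\ge2$.
\end{theorem}
\begin{proof}
In the first case, let $\Phi(q)=\{N(q)-\mathbb I(\gamma<0)\sum_aq(a)\}/\gamma$.
Then $\nabla\Phi(q_t)=\omega_t\ge0$ and $d_\Phi=d_\gamma$.
Take $\lambda_t$ as in Corollary \ref{cor1}, together with
$c_t(a)=\lambda_t(a)q_t(a)/p_t(a|h_t)-\langle\lambda_t,q_t\rangle$ and $\kappa=0$.
By homogeneity, $\langle\lambda_t,q_t\rangle=\Phi(q_t)+s_tv_t$.
Hence \eqref{rep} telescopes to $-\sum_ts_{t+1}y_t$.
Collecting the coefficients of $y_t$ in \eqref{gloss} gives the same expression.

The condition for vanishing follows from \eqref{breg} and \eqref{cgf}, since proportional vectors have the same maximizers.
Every history is reached by a test law, so the loss is distinguishing.

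If $-1\le\gamma\le0$, the $a$-th partial derivative of the generator tends to $-\infty$ as $q(a)\to0$ with the other components fixed.
Corollary \ref{cor1} excludes an extension.
\end{proof}

At a single stage, the regret appears in the limit $\gamma\to\infty$, cf.\ \cite[Theorem 2]{eguchi}.
In \eqref{breg}, the regrets of the later stages are present for every admissible $\gamma$.

\section{Estimation for the optimal policy}\label{sec5}

Let $Z_1,\ldots,Z_n$ be independent trajectories with a common law, and fix a search set $\Theta_0\subset\Theta$.
A \emph{minimum divergence estimator} (MDE) is a function $\hat\theta$ of the sample, with values in $\Theta_0$, such that
\begin{equation}\label{mde}
\sum_{i=1}^n\ell(\hat\theta,Z_i)\le\inf_{\theta\in\Theta_0}\sum_{i=1}^n\ell(\theta,Z_i)+\zeta_n .
\end{equation}
Here $\ell$ is a proper and distinguishing loss that does not depend on $n$, and $\zeta_n=o(n^{1/3})$ is a nonrandom tolerance.
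Losses, estimators and their errors are assumed to be measurable.

\subsection{A lower bound for all divergences}

Consider a two-stage trial with ${\cal A}=\{0,1\}$, $p_t=1/2$ and no baseline covariate.
Fix a law of $H_2=(A_1,Y_1,X)$ such that $\E Y_1<\infty$ and, given $A_1$, the covariate $X\in(0,1)$ has a density bounded above and away from zero.
Let $F$ be a positive $C^2$ function on $[-1,1]$ with $F(0)=1$ and $F'>0$.
For $0<u<1$, define $P_u$ by
\[
Y_2=Q_2^u(H_2,A_2)\,{\cal E},\qquad Q_2^u(h,0)=1,\qquad Q_2^u(h,1)=F(u-x),
\]
where $\cal E$ is an independent standard exponential variable.
The optimal second treatment is $\mathbb I(x<u)$, and the first-stage vector $Q_1^u$ is continuous in $u$.
The choice $F(r)=1+r/2$ belongs to the linear model.
The choice $F=\exp$ belongs to the log-linear model, and to $\cal M$ with
\begin{equation}\label{gmodel}
g_1=a\psi_1,\qquad g_2=a(\psi_{20}+\psi_{21}x),\qquad\psi\in\mathbb R^3 .
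\end{equation}
Our only regularity assumption on the loss is domination:
\begin{equation}\label{env}
\sup_{\theta\in\Theta_0}|\ell(\theta,(h_2,a,y))|\le\Lambda(h_2)(1+y),\qquad \Lambda\ge1,\quad\E\Lambda(H_2)<\infty .
\end{equation}

\begin{theorem}\label{thm3}
Let $\hat\theta$ be any MDE satisfying \eqref{env}, in any full model that contains all the laws $P_u$.
Then the following holds for Lebesgue almost every $u\in(0,1)$.
\begin{itemize}
\item[(i)] The quantity
\[
\|q_1(\hat\theta_1)-Q_1^u\|+n^{1/3}\sup_h\|q_2(h,\hat\theta_2)-Q_2^u(h)\|
\]
does not converge to zero in $P_u$-probability.
\item[(ii)] Suppose that the model is $\cal M$ with \eqref{gmodel}, $F=\exp$, and the loss is free of the nuisance functions.
Let $\hat{\cal D}$ be the estimated policy and $\psi_1^u$ the true value of $\psi_1$.
Then
\[
|\hat\psi_1-\psi_1^u|+n^{2/3}\,\Reg(\hat{\cal D})
\]
does not converge to zero in $P_u$-probability.
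\end{itemize}
\end{theorem}

\begin{proof}
We treat both cases together.
Suppose that convergence holds on a set $U$ of positive measure, and let $u^*$ be a Lebesgue density point of $U$ in $(0,1)$.
In case (ii), we attach $f_1=\log Q_1^{u^*}(0)$ and $f_2=0$ to every $\psi$ in the search set, which does not affect the loss.
Apply Theorem \ref{thm1} with $\theta^0\in\Theta_0$, and put $S=\kappa-\ell$.
By \eqref{affine} and \eqref{env},
\begin{equation}\label{lam}
\|\lambda_2(\theta,h)\|\le3\Lambda(h)\qquad(\theta\in\Theta_0).
\end{equation}

\emph{Step 1: the first stage forces a kink at the second stage.}
By \eqref{sub}, $\Phi_1$ is convex on $(0,\infty)^2$ and $\lambda_1\in\partial\Phi_1(q_1)$.
If $\theta_2=\theta_2^*$, then \eqref{div} gives $D_P(\theta)=B_1(q_1(\theta_1^*))$.
As the loss is distinguishing, $\Phi_1$ is strictly convex on lines parallel to $e_1$.
Put
\[
q^-=Q_1^{u^*}-\tfrac12Q_1^{u^*}(1)e_1,\qquad \bar s=2\max\{\xi(1):\xi\in\partial\Phi_1(q^-)\}.
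\]
Strict convexity gives $2\xi(1)>\bar s$ for all $\xi\in\partial\Phi_1(Q_1^{u^*})$.
The subdifferential is compact and upper semicontinuous \cite[Section 24]{rock}.
Hence there is $\delta>0$ such that, at all histories $h$ with $a_1=1$,
\begin{equation}\label{srange}
\delta\le s_2-\bar s\le1/\delta\qquad\text{whenever }\|q_1-Q_1^{u^*}\|\le\delta .
\end{equation}

For such a history, $\Psi_h=\Phi_2(h,\cdot)+\bar s\max$ is convex.
Indeed, given $q$, choose $\theta\in\Theta$ with $q_1=q^-$ and $q_2=q$.
Then $s_2\le\bar s$, and \eqref{sub} shows that
$\Psi_h=(\Phi_2+s_2\max)+(\bar s-s_2)\max$
has a subgradient at $q$.

\emph{Step 2: a grid of parameter values.}
Choose an interval $I\subset(0,1)$ around $u^*$ so short that $|U\cap I|\ge0.95|I|$ and
$P_u(\|q_1(\hat\theta_1)-Q_1^{u^*}\|\le\delta)\to1$ for $u\in U\cap I$.
We shall choose a large constant $R$ and small constants $\epsilon,b>0$.
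Below, $C$ and $c$ denote positive constants independent of $R,\epsilon,b$ and $n$.
Put $N=\lceil n^{1/3}/b\rceil$ and $\Delta=|I|/N$.
Then
\[
n\Delta^3\le b^3,\qquad n\Delta\to\infty,\qquad\zeta_n=o(n\Delta^2).
\]
Call $\theta\in\Theta_0$ \emph{accurate at $u$} if $\|q_1-Q_1^{u^*}\|\le\delta$ and
\begin{itemize}
\item in case (i), $\sup_h\|q_2(h,\theta_2)-Q_2^u(h)\|\le\epsilon\Delta$;
\item in case (ii), $(\psi_{20}+\psi_{21}x)(u-x)>0$ whenever $|x-u|\ge\Delta/3$.
\end{itemize}
Let $\alpha_n(u)$ be the $P_u$-probability that $\hat\theta$ is accurate at $u$.
Then $\alpha_n(u)\to1$ on $U\cap I$.
This is immediate in case (i).
In case (ii), \eqref{regret} gives
\[
\Reg(\hat{\cal D})\ge c\int_0^1|x-u|\,\mathbb I\big(\hat{\cal D}_2(x)\ne\mathbb I(x<u)\big)\,dx .
\]
So, with probability tending to one, $\hat{\cal D}_2$ is correct at some point of each of $(u-\Delta/3,u)$ and $(u,u+\Delta/3)$.
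The sign condition follows because $g_2$ is affine in $x$.

The average of $\alpha_n$ over $I$ therefore exceeds $0.9$ for large $n$.
By averaging over the starting point, we find a grid $u_j=u_0+j\Delta\in I$, $0\le j<N$, with
\begin{equation}\label{avg}
\frac1N\sum_{j=0}^{N-1}\alpha_n(u_j)\ge0.9 .
\end{equation}

\emph{Step 3: the weight jumps.}
For $j\le N-2$, let ${\cal S}_j$ be the set of histories with $a_1=1$ and $u_j+\Delta/3\le x\le u_j+2\Delta/3$.
Let $h\in{\cal S}_j$, let $\theta$ be accurate at $u_j$, and let $\theta'$ be accurate at $u_{j+1}$.
Write $q,\lambda,s$ and $q',\lambda',s'$ for the corresponding values of $q_2,\lambda_2,s_2$ at $h$.
If $\epsilon\le\min F'/12$, then in both cases
\[
q(1)<q(0),\qquad q'(1)>q'(0),\qquad q'(1)>q(1),
\]
and $|q'(0)-q(0)|\le C\epsilon\{q'(1)-q(1)\}$.

The function $\max$ is linear near $q$ and near $q'$.
By \eqref{sub}, the vectors
\[
\xi=\lambda-(s-\bar s)e_0,\qquad\xi'=\lambda'-(s'-\bar s)e_1
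\]
are local, hence global, subgradients of the convex function $\Psi_h$ at $q$ and $q'$.
Thus $\langle\xi'-\xi,q'-q\rangle\ge0$, and so $\xi'(1)-\xi(1)\ge-C\epsilon|\xi'(0)-\xi(0)|$.
With \eqref{lam} and \eqref{srange}, this gives
\begin{equation}\label{jump}
\lambda'(1)-\lambda(1)=s'-\bar s+\xi'(1)-\xi(1)\ge\delta-C\epsilon\Lambda(h).
\end{equation}

\emph{Step 4: neighboring estimates have nearly the same empirical loss.}
Generate the samples for all $u_j$ from the same variables $(H_{2i},A_{2i},{\cal E}_i)$, with last outcomes $Y_i^j=Q_2^{u_j}(H_{2i},A_{2i}){\cal E}_i$.
Let $\hat\theta^j$ be the estimate from the $j$-th sample.
Put $w_i(\theta)=2\lambda_2(\theta,H_{2i})(A_{2i})$ and $\Lambda_i=\Lambda(H_{2i})$.
By \eqref{affine}, $\hat\theta^j$ maximizes
\[
W_j(\theta)=\sum_iS(\theta,(H_{2i},A_{2i},Y_i^j))=W^\circ(\theta)+\sum_iw_i(\theta)Y_i^j
\]
within $\zeta_n$, where $W^\circ$ does not involve the last outcomes.
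Define
\[
\Gamma_j=W_j(\hat\theta^j)-W_j(\hat\theta^{j+1})+\zeta_n\ge0 .
\]
Since $W_{j+1}(\hat\theta^j)\le W_{j+1}(\hat\theta^{j+1})+\zeta_n$, we have
\[
\Gamma_j\le2\zeta_n+\sum_i\{w_i(\hat\theta^{j+1})-w_i(\hat\theta^j)\}(Y_i^{j+1}-Y_i^j).
\]
The first and second differences of $Y_i^j$ in $j$ are bounded in absolute value by $C\Delta{\cal E}_i$ and $C\Delta^2{\cal E}_i$.
Summation by parts in $j$ and \eqref{lam} give
$\sum_j\Gamma_j\le2N\zeta_n+C\Delta\sum_i\Lambda_i{\cal E}_i$.
Hence, for large $n$,
\begin{equation}\label{flat}
\frac1N\sum_{j=0}^{N-2}\E\Gamma_j\le Cn\Delta^2 .
\end{equation}

\emph{Step 5: a perturbation that the sample cannot detect.}
Let $J_j=\{i:H_{2i}\in{\cal S}_j,\ A_{2i}=1\}$.
Multiply $Y_i^j$ by $1+R\Delta$ for $i\in J_j$, and let $\tilde\theta^j$ be the estimate from this new sample.
The Kullback--Leibler divergence of its law from that of the $j$-th sample is at most
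\[
Cn\Delta\{R\Delta-\log(1+R\Delta)\}\le CR^2b^3 .
\]
Given $R$, we take $b$ so small that the total variation distance is at most $0.1$, by Pinsker's inequality.
Let $\Omega_j$ be the event that $\tilde\theta^j$ is accurate at $u_j$ and $\hat\theta^{j+1}$ is accurate at $u_{j+1}$.
Then $\Pr(\Omega_j)\ge\alpha_n(u_j)+\alpha_n(u_{j+1})-1.1$, and \eqref{avg} gives
\begin{equation}\label{often}
\frac1N\sum_{j=0}^{N-2}\Pr(\Omega_j)\ge0.7-o(1).
\end{equation}

On the new sample, $\tilde\theta^j$ is at least as good as $\hat\theta^{j+1}$, up to $\zeta_n$.
Also $W_j(\tilde\theta^j)\le W_j(\hat\theta^j)+\zeta_n$.
These two facts give
\[
\Gamma_j+\zeta_n\ge R\Delta\sum_{i\in J_j}\{w_i(\hat\theta^{j+1})-w_i(\tilde\theta^j)\}Y_i^j .
\]
On $\Omega_j$, inequality \eqref{jump} then implies
\begin{equation}\label{key}
\delta\sum_{i\in J_j}Y_i^j\le\frac{\Gamma_j+\zeta_n}{2R\Delta}+C\epsilon\sum_{i\in J_j}\Lambda_iY_i^j .
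\end{equation}
The left side has mean at least $2cn\Delta$ and variance at most $Cn\Delta$.
It therefore exceeds $cn\Delta$ with probability $1-o(1)$, uniformly in $j$.
The right side is nonnegative.
By \eqref{flat} and the disjointness of the sets $J_j$, its expectation averaged over $j$ is at most $C(R^{-1}+\epsilon)n\Delta$.
Markov's inequality applied to the right side of \eqref{key} yields
\[
\frac1N\sum_{j=0}^{N-2}\Pr(\Omega_j)\le C(R^{-1}+\epsilon)+o(1).
\]
Choose $R$ and $\epsilon$ with $C(R^{-1}+\epsilon)<0.5$, and then $b$ as above.
This contradicts \eqref{often}.
\end{proof}

In the linear and log-linear models, $\hat\theta-\theta=o_P(n^{-1/3})$ would make the quantity in (i) tend to zero.
In $\cal M$, $\hat\psi-\psi=o_P(n^{-1/3})$ would do the same for (ii), because the regret is quadratic in the error of the threshold.
Hence these rates fail at almost every $u$, and in particular the MDE is not $\sqrt n$-consistent there.
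By Proposition \ref{prop1}, part (ii) also applies when consistency is demanded only for trials without early stopping.

\subsection{Minimum $\gamma$-power divergence}

We show that the bound is attained.
Let $T$ and $m$ be arbitrary, and consider $\cal M$ with $g_t(h,a,\psi_t)=\psi_t^\top G_t(h,a)$.
The search set for $\psi$ is a product of compact convex Euclidean sets and contains the true value $\psi^*$.
We assume $\tau=T$ and the following conditions for every $t$.
\begin{itemize}
\item[(C1)] $G_t$, $1/p_t$, $\log Q_t$ and $\E[Y_t^2|H_t]$ are bounded.
\item[(C2)] $\sum_{a,a'}\E[\{G_t(H_t,a)-G_t(H_t,a')\}\{G_t(H_t,a)-G_t(H_t,a')\}^\top]$ is positive definite.
\item[(C3)] The difference $\rho_t$ between the two largest components of $g_t(H_t,\cdot,\psi_t^*)$ satisfies $\Pr(\rho_t\le r)\le Cr$ for all $r>0$.
\end{itemize}
The laws in Theorem \ref{thm3}(ii) satisfy these conditions when $\E Y_1^2<\infty$ and $\psi_1^u\ne0$.

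\begin{theorem}\label{thm4}
Let $\gamma>0$ or $\gamma<-1$, and let $\hat\psi$ be an MDE for $\ell_\gamma$.
Under (C1)--(C3),
\[
\|\hat\psi-\psi^*\|=O_P(n^{-1/3}),\qquad\Reg(\hat{\cal D})=O_P(n^{-2/3}).
\]
\end{theorem}
\begin{proof}
In \eqref{cgf}, $k''(r)$ is the variance of $(\psi_t-\psi_t^*)^\top G_t(h,a)$ under a distribution on $\cal A$.
By (C1), this variance is bounded and the probabilities are bounded away from zero.
Hence (C2) gives
\begin{equation}\label{quad}
\E\,d_\gamma(Q_t(H_t),q_t)\ge c\|\psi_t-\psi_t^*\|^2
\end{equation}
on the search set.
By \eqref{breg}, $D_P(\psi)\ge c\|\psi-\psi^*\|^2$.

The difference $\ell_\gamma(\psi,z)-\ell_\gamma(\psi^*,z)$ depends on $z$ through a finite-dimensional vector of features, treatments, treatment probabilities and outcomes.
As a function of this vector and $\psi$, it is definable in the real exponential field.
That structure is o-minimal \cite{wilkie}, so its definable families of sets are VC classes \cite{lask}.
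Thus the differences form a VC-subgraph class.
Let $\mathbb P_n$ be the empirical measure.
For any subclass with envelope $M$,
\begin{equation}\label{maxineq}
\E\sup_f|(\mathbb P_n-P)f|\le Cn^{-1/2}(\E M^2)^{1/2},
\end{equation}
with $C$ depending only on the VC index \cite[Theorems 2.6.7 and 2.14.1]{vw}.

Let $\|\psi-\psi^*\|\le r$.
Then $\omega_t$ differs from its value at $\psi^*$ by at most $Cr$, and ${\cal D}_t$ can differ only if $\rho_t\le Cr$.
An envelope for these differences is therefore
\[
M_r=C\sum_tY_t\Big\{r+\sum_{j\le t}\mathbb I(\rho_j\le Cr)\Big\}.
\]
By (C1) and (C3), $\E M_r^2\le Cr$ for $r$ up to twice the diameter of the search set.
Take $r=2^ln^{-1/3}$ with $l\ge1$.
For large $n$, \eqref{mde}, \eqref{maxineq} and Markov's inequality give
\[
\Pr(r/2<\|\hat\psi-\psi^*\|\le r)\le C\,\frac{\sqrt{r/n}}{r^2}=C\,2^{-3l/2}.
\]
Summing over large $l$ proves the first assertion.

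Finally, for $\|\psi_t-\psi_t^*\|\le r$,
\begin{equation}\label{loc}
0\le V_t-Q_t(H_t,{\cal D}_t)\le Cr\,\mathbb I(\rho_t\le Cr).
\end{equation}
The law under any policy has a uniformly bounded density with respect to $P$.
So \eqref{regret} and (C3) give $\Reg({\cal D})\le C\|\psi-\psi^*\|^2$.
\end{proof}

\section{Q-learning}\label{sec6}

The lower bound does not come from a lack of information in the data.
In the linear case of Theorem \ref{thm3}, least squares estimates $Q_2^u$ uniformly at rate $n^{-1/2}$.
If $\E Y_1^2<\infty$, the averages of $Y_1+\max_a\hat Q_2(H_2,a)$ in the two first-stage groups estimate $Q_1^u$ at the same rate.
This is ordinary Q-learning.

In $\cal M$, the parametric rate can be reached without estimating any nuisance function, using the very summands of \eqref{gloss}.
Write $\psi_{>t}=(\psi_{t+1},\ldots,\psi_T)$.
For $t=T,\ldots,1$, let $\check\psi_t$ minimize $\mathbb P_n\ell^{(t)}(\psi_t,\check\psi_{>t})$ over its search set, and let $\check{\cal D}$ be the resulting policy.

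\begin{proposition}\label{prop2}
Under the assumptions of Theorem \ref{thm4},
\[
\|\check\psi-\psi^*\|=O_P(n^{-1/2}),\qquad\Reg(\check{\cal D})=O_P(n^{-1}).
\]
\end{proposition}
\begin{proof}
Let $Q_t^\psi(h,a)=\E[\tilde Y_t|H_t=h,A_t=a]$.
This is the expected remaining outcome when the later treatments follow $\psi_{>t}$.
The conditional form of \eqref{regret}, with \eqref{loc}, gives $\|Q_t^\psi(h)-Q_t(h)\|\le C\|\psi_{>t}-\psi_{>t}^*\|$.
Since $\E\ell^{(t)}=-\E\langle\omega_t,Q_t^\psi(H_t)\rangle$, it follows from \eqref{quad} that
\[
\E[\ell^{(t)}(\psi_t,\psi_{>t})-\ell^{(t)}(\psi_t^*,\psi_{>t})]
\ge c\|\psi_t-\psi_t^*\|^2-C\|\psi_t-\psi_t^*\|\,\|\psi_{>t}-\psi_{>t}^*\| .
\]
The function $\ell^{(t)}$ is smooth in $\psi_t$.
Its partial derivatives in $\psi_t$, indexed by $\psi$, form definable classes with a square-integrable envelope.
By \eqref{maxineq} and the mean value theorem, the empirical version of the left side differs from it by at most $\|\psi_t-\psi_t^*\|\,O_P(n^{-1/2})$, uniformly in $\psi$.
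The empirical version is nonpositive at $\check\psi$.
Therefore
\[
c\|\check\psi_t-\psi_t^*\|\le C\|\check\psi_{>t}-\psi_{>t}^*\|+O_P(n^{-1/2}).
\]
Backward induction gives the rate of $\check\psi$.
The regret bound follows as in Theorem \ref{thm4}.
\end{proof}

Thus minimizing the summands one after another gives the rate $n^{-1/2}$, while minimizing their sum gives $n^{-1/3}$.
Backward minimization is related to the lexicographic scores that Fissler \& Hoga \cite{fh} use for functionals having no strictly consistent scalar loss.
Here consistent scalar losses exist, but all of them are slow.

\section{Discussion}\label{sec7}

Theorem \ref{thm1} describes the divergences available for a whole treatment regime.
Theorem \ref{thm2} shows that the nuisance-free consistency of the $\gamma$-power divergence survives any number of stages for $\gamma\notin[-1,0]$.
Theorems \ref{thm3} and \ref{thm4}, with Proposition \ref{prop2}, answer the multi-stage form of the efficiency question negatively.
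Already in an elementary two-stage trial, no choice of $\gamma$ and no other divergence gives the parametric rate.

The lower bound concerns a fixed, exactly consistent loss of one trajectory, whose argument is a parameter of the Q-functions.
It does not cover losses that change with $n$, criteria based on pairs of trajectories or on an inner optimization, or likelihoods that also model the covariate transitions.
Nor does it cover surrogate losses that identify only the best treatment.
A general $\sqrt n$-consistent method for fitting all the Q-functions simultaneously must leave the class studied here in some such way.

Two problems remain open.
The characterization uses separate parameters for the stages, and models with shared parameters may admit further divergences.
Also, we have determined the best rate of an MDE but not its limit distribution, which would be needed to compare the admissible values of $\gamma$.

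\end{document}
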